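# Monotonicity in the Diffusion Rate of the Optimal Birth Control Cost for a Size-Structured Population

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a pest which disperses faster is more expensive to control. The setting is the size-structured birth control problem of Kumar and Abbas, in the case where only the initial population and the control depend on position. The habitat is a smooth compact connected Riemannian manifold, with no flux through its boundary. We prove that the optimal cost is nondecreasing in the diffusion coefficient for all such data if and only if the habitat is a normal homogeneous space, such as a flat torus or a round sphere. On every other habitat, including every smooth bounded domain of $\mathbb R^n$, there are data with time-dependent fertility bounds for which the cost falls and rises again any prescribed number of times. On every habitat the cost lies between its limits for zero and infinite diffusion.

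## 1. Introduction

A campaign against an invasive species usually starts from a map of the infestation. Dispersal blurs this map, so one expects a mobile pest to be more expensive to control than a sedentary one. The expectation is most convincing in a uniform environment, where movement cannot carry individuals to places in which they die sooner or breed less.

Size-structured models with diffusion were analysed by Webb [1] and Kato [2]. The optimal control of structured populations is developed in [3, 4]. He and Liu [5] and Liu and Liu [6] took fertility as the control in size-structured models without space. Kumar and Abbas [7] added a diffusion term $k\Delta p$ and studied optimality conditions, existence and uniqueness for fixed $k$. We ask how the optimal cost $V(k)$ of their problem depends on $k$.

The closest results known to us concern heterogeneous environments. For the logistic equation, Lou [8] showed that the total population is not monotone in the diffusion rate, and Liang and Lou [9] found an example with at least two local maxima. Mazari, Nadin and Privat [10] described the fragmentation of optimal resources for small diffusion. Bulai, Gladiali and Pellacci [11] observed numerically a monotone optimal value under Gompertz growth. Kang, Peng and Zhou [12] studied diffusion limits of an age-structured principal eigenvalue. In our problem the environment is uniform, so diffusion has no effect on the cost of a spatially uniform policy. It matters only through the optimization. We know of no earlier characterization of the habitats on which such an optimal cost is monotone.

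Assume that all coefficients and control bounds are independent of position. We show in Theorem 5.6 that $V$ is nondecreasing for all data exactly when the habitat is normal homogeneous. Thus the expectation above is correct on a circle and wrong on an interval. It is correct on a flat torus and on a round sphere, and wrong on a disc and on every non-round sphere. The counterexamples are constructed for the purpose and use time-dependent fertility bounds. We do not claim that the decrease is large.

The proof treats the controller as a team, whose member at time $t$ sees only the position of a Brownian path at time $t$. Comparing teams by simulation with shared randomness is an idea of Blackwell type; see [13, 14]. We also use the classical generation of Brownian motion by random isometries [15], and the penalty and rounding devices of pseudo-Boolean optimization [16]. At the boundary we use the sign matrix of Clauser, Horne, Shimony and Holt [17] with Tsirelson's bound [18]. The new steps are the realization of team problems as birth control problems and the two geometric obstructions to monotonicity.

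Section 2 formulates the model and Section 3 collects known facts. Section 4 derives a representation of the cost and its consequences. Section 5 proves the classification.

## 2. Model Formulation

Let $p(s,t,x)$ be the density of individuals of size $s\in[0,s_f]$ at time $t\in[0,T]$ and position $x\in\Omega$. For $k>0$ the model of [7] reads

$$
\begin{cases}
\partial_tp+\partial_s(\gamma(s,t)p)=k\Delta p-\mu(s,t)p+f(s,t),\\
\gamma(0,t)p(0,t,x)=C(t)+\int_0^{s_f}r(s,t)\beta(s,t,x)p(s,t,x)\,ds,\\
\partial_\nu p=0\ \text{on }\partial\Omega,\qquad p(s,0,x)=p_0(s,x).
\end{cases}\tag{2.1}
$$

Here $\gamma$ is the growth rate, $\mu$ the mortality, $r$ the proportion of females, and $f,C$ are inflows. The fertility $\beta$ ranges over the set $\mathcal U$ of Borel functions with $\phi_l(s,t)\le\beta(s,t,x)\le\phi_m(s,t)$. For a weight $\rho>0$, put

$$
J_k(\beta)=\int_0^T\!\!\int_0^{s_f}\!\!\int_\Omega\Big[p-\frac\rho2\beta^2\Big]dx\,ds\,dt,\qquad V(k)=\inf_{\beta\in\mathcal U}J_k(\beta).\tag{2.2}
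$$

We never need the infimum to be attained. The following assumptions hold throughout.

- **(A1)** $\Omega$ is a smooth compact connected Riemannian manifold of dimension $n\ge1$, with metric $g$, distance $d$, and smooth, possibly empty, boundary. We rescale lengths so that its volume is $1$.
- **(A2)** $\gamma$ is $C^1$ on $[0,s_f]\times[0,T]$ and positive for $s<s_f$.
- **(A3)** $\mu,f,C,r,\phi_l,\phi_m$ are bounded nonnegative Borel functions independent of $x$, with $0<r<1$ and $\phi_l\le\phi_m$.
- **(A4)** $p_0$ is bounded, nonnegative and Borel.

Closures of smooth bounded domains of $\mathbb R^n$ are covered by (A1). By *data* we mean $T,s_f,\rho$ and the functions in (A2)–(A4). Generic constants are denoted by $\tilde C$.

### 2.1 Mild Formulation

Let $S(t)=e^{t\Delta}$ be the Neumann heat semigroup. We label cohorts by $c\in[-s_f,T]$ and write $c_+=\max(c,0)$. A cohort $c\ge0$ is born at time $c$, with flux $B(c,x)=\gamma(0,c)p(0,c,x)$. A cohort $c<0$ has size $-c$ at time $0$, and for it we put $B(c,x)=p_0(-c,x)$.

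Let $s_c(t)$ be the characteristic followed by cohort $c$. Let $\Pi(c,t)=\exp(-\int_{c_+}^t\mu(s_c(t'),t')\,dt')$ until the cohort reaches $s_f$, and $\Pi=0$ afterwards. Let $p_f(s,t)$ solve the first equation of (2.1) with zero initial and birth data. The mild solution is given by

$$
\int\varphi(s)p(s,t,x)\,ds=\int\varphi\,p_f\,ds+\int_{-s_f}^t\varphi(s_c(t))\Pi(c,t)\big[S(k(t-c_+))B(c,\cdot)\big](x)\,dc\tag{2.3}
$$

for bounded Borel $\varphi$. Inserting (2.3) into the birth law gives a linear Volterra equation for $B$ with bounded kernel, which has a unique bounded solution. By (A2), $|\partial_cs_c|$ is bounded below, so $p$ is bounded.

Deleting $x$ and $S$ gives the model without space. We denote its cost by $\mathcal J(p_0,\beta)$ and its optimal value by $\mathcal V(p_0)$.

## 3. Preliminaries

Let $h_t(x,y)$ be the kernel of $S(t)$.

**Proposition 3.1.** *(i) (see [19]) The kernel $h_t$ is smooth, symmetric and Markov. It tends to $1$ uniformly as $t\to\infty$, and $h_t\le\tilde Ct^{-n/2}e^{-d^2/(\tilde Ct)}$ for $t\le1$.*

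*(ii) ([20, Theorem 1.1]) If $\partial\Omega=\emptyset$, then on a neighbourhood of the diagonal $(4\pi t)^{n/2}e^{d^2/4t}h_t$ converges uniformly, as $t\to0$, to a smooth positive function $\Theta$.*

By (i), $S(t)\varphi\to\varphi$ uniformly for continuous $\varphi$. Hence the Neumann eigenfunctions span a dense subspace of $C(\Omega)$.

Let $Y$ be the stationary continuous Markov process with transition kernel $h_{kt}$, that is, reflected Brownian motion started from the volume measure. For $\varphi\in L^2(\Omega)$,

$$
\mathbb E|\varphi(Y_t)-\varphi(Y_0)|^2=2\langle\varphi,\varphi-S(kt)\varphi\rangle\to0\quad\text{as }kt\to0.\tag{3.1}
$$

**Definition 3.2.** $\Omega$ is *normal homogeneous* if it has no boundary and a connected Lie group $G$ with a bi-invariant Riemannian metric acts transitively on it by isometries, so that the orbit maps $G\to\Omega$ are Riemannian submersions.

All compact symmetric spaces are examples. We need the following elementary reformulation.

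**Lemma 3.3.** *Let $\partial\Omega=\emptyset$. Then $\Omega$ is normal homogeneous if and only if there are finitely many Killing fields with $\sum_iK_i\otimes K_i=g^{-1}$. Such fields satisfy $\sum_iK_i^2=\Delta$.*

*Proof.* If $\Omega$ is normal homogeneous, take the fields generated by an orthonormal basis of the Lie algebra of $G$.

Conversely, view $\sum K_i\otimes K_i$ as a tensor on the Lie algebra of the compact isometry group, and average it over that group. The average is invariant and positive semidefinite, and it still evaluates to $g^{-1}$. Its range is therefore an ideal with an invariant inner product, for which evaluation at each point is the adjoint of an isometry. The corresponding connected subgroup has open orbits, so it is the required $G$.

Finally, Killing fields are divergence free, so $\sum K_i^2\varphi=\operatorname{div}\sum(K_i\varphi)K_i=\Delta\varphi$. ∎

## 4. Representation and Estimates

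**Lemma 4.1.** *The cost $\mathcal J$ is affine in $p_0$. On sets bounded in $L^\infty$,*

$$
|\mathcal J(p_0,\beta)-\mathcal J(p_0',\beta')|\le\tilde C\big(\|p_0-p_0'\|_{L^1}+\|\beta-\beta'\|_{L^1}\big).
$$

*Proof.* The first claim follows from the linearity of the model. Put $e(t)=\|p(\cdot,t)-p'(\cdot,t)\|_{L^1}$. By (2.3), $e(t)\le e(0)+\int_0^t|B-B'|$. By the birth law, $|B-B'|(t)\le\tilde C(e(t)+\|(\beta-\beta')(\cdot,t)\|_{L^1})$. Gronwall's inequality controls the population term, and the quadratic term is Lipschitz. ∎

**Theorem 4.2.** *For $\beta\in\mathcal U$ put $\beta^Y(s,t)=\beta(s,t,Y_t)$. Then*

$$
J_k(\beta)=\mathbb E\,\mathcal J\big(p_0(\cdot,Y_0),\beta^Y\big).\tag{4.1}
$$

*Proof.* Let $\hat B$ be the flux of the model without space for the random inputs $p_0(\cdot,Y_0)$ and $\beta^Y$. Put $\tilde B(c,x)=\mathbb E[\hat B(c)\mid Y_{c_+}=x]$. The variable $\hat B(c)$ depends only on the path up to time $c_+$. The Markov property and the symmetry of $h$ therefore give

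$$
\mathbb E[\hat B(c)\mid Y_t=x]=\big[S(k(t-c_+))\tilde B(c,\cdot)\big](x),\qquad t>c_+.
$$

Conditioning the Volterra equation for $\hat B(t)$ on $Y_t=x$ shows that $\tilde B$ solves the equation for $B$. Hence $\tilde B=B$, and $\mathbb E\hat B(c)=\int B(c,x)\,dx$. Now integrate (2.3) with $\varphi=1$ over $x$ and $t$. This identifies the population terms in (4.1). The quadratic terms agree because $Y_t$ has law $dx$. ∎

**Theorem 4.3.** *Let $\bar p_0=\int_\Omega p_0(\cdot,x)\,dx$. Then*

$$
\int_\Omega\mathcal V(p_0(\cdot,x))\,dx\le V(k)\le\mathcal V(\bar p_0).
$$

*The two bounds are the limits of $V(k)$ as $k\to0$ and $k\to\infty$ respectively. In particular, $V$ is constant if $p_0$ is independent of $x$.*

*Proof.* The lower bound is immediate from (4.1). If $\beta$ is independent of $x$, then $J_k(\beta)=\mathcal J(\bar p_0,\beta)$, which gives the upper bound.

Fix an $L^1$-dense sequence of admissible controls without space. Let $\beta(\cdot,\cdot,x)$ be the first one which is $\varepsilon$-optimal for $p_0(\cdot,x)$. By (3.1) and Lemma 4.1, $J_k(\beta)\to\int\mathcal J(p_0(\cdot,x),\beta(\cdot,\cdot,x))\,dx$ as $k\to0$. This gives the first limit.

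For the second, replace an arbitrary $\beta$ by $\phi_l$ for $t<\varepsilon$, which changes the cost by $O(\varepsilon)$. The joint law of $Y_0$ and $(Y_t)_{t\ge\varepsilon}$ has density $h_{k\varepsilon}(Y_0,Y_\varepsilon)$ with respect to the product of its marginals. Under that product the expectation in (4.1) is at least $\mathcal V(\bar p_0)$, since $\mathcal J$ is affine in $p_0$. Let $k\to\infty$ and then $\varepsilon\to0$. ∎

We now introduce the team problems. Split $\{1,\dots,N\}$ into consecutive nonempty blocks $\mathcal A_1,\dots,\mathcal A_M$. Fix times $0<t_1<\dots<t_M$, functions $u_i\in C(\Omega)$, and real numbers $A_{ii'}$ for $i<i'$ in different blocks. Put

$$
W(k)=\inf\mathbb E\Big[\sum_ju_{i_j}(Y_0)+\sum_{j<j'}A_{i_ji_{j'}}\Big],\qquad i_j=\Phi_j(Y_{t_j}),\tag{4.2}
$$

where the infimum is over Borel rules $\Phi_j:\Omega\to\mathcal A_j$.

**Theorem 4.4.** *For every problem (4.2) and all small $\varepsilon>0$ there are data, with $\gamma=1$, $\mu=f=C=0$ and $r=\frac12$, whose optimal costs $V_\varepsilon$ satisfy*

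$$
\lim_{\varepsilon\to0}\big(\varepsilon V_\varepsilon(k)-\Gamma_\varepsilon\big)=W(k)\quad\text{for every }k>0.
$$

*Neither the data nor the constants $\Gamma_\varepsilon$ depend on $k$.*

*Proof.* **Step 1: binary variables.** Adding one constant to all $u_i$, or to all $A_{ii'}$, only shifts $W$. So we may assume that $A_{ii'}\ge0$ and that each $-u_i$ is at least the sum of all these numbers. For $i<i'$ in the same block, define $A_{ii'}$ to be the largest of the norms $\|u_1\|_\infty,\dots,\|u_N\|_\infty$. Let

$$
P(x,\xi)=\sum_iu_i(x)\xi_i+\sum_{i<i'}A_{ii'}\xi_i\xi_{i'},\qquad\xi\in[0,1]^N.
$$

Consider $\xi\in\{0,1\}^N$. If a block contains several ones, deleting all but the first does not increase $P$. If it contains none, setting its first entry to one does not increase $P$. After this *repair*, each block has exactly one nonzero entry, and $P$ is the expression in (4.2).

**Step 2: the data.** Take $T=\varepsilon^{-2}$, $s_f=T+N+1$ and $\rho=T/2$. Put $\tilde u_i=u_i-\sum_{i'>i}A_{ii'}$. Let $p_0=1+\varepsilon\tilde u_i(x)$ for $i-1<s<i$, and $p_0=0$ for $s>N$.

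Choose disjoint time intervals $E_1,F_1,\dots,E_N,F_N$ of length $\varepsilon$, in this order, with $E_i,F_i\subset[t_j,t_j+2N\varepsilon]$ for $i\in\mathcal A_j$. In the coordinates $(c,t)=(t-s,t)$, set

$$
(\phi_l,\phi_m)=\begin{cases}
(2/\varepsilon,\,2/\varepsilon)&\text{on }(-i,1-i)\times E_i,\\
(2A_{i'i},\,2A_{i'i})&\text{on }F_{i'}\times E_i,\quad i'<i,\\
(0,\,2/\varepsilon)&\text{on }E_i\times F_i,\\
(0,0)&\text{elsewhere.}
\end{cases}
$$

Consider the model without space, with initial density $p_0(\cdot,x)$, and put $\xi_i=\frac1{2\varepsilon}\iint_{E_i\times F_i}\beta\in[0,1]$. Let $e_i$ be the number of individuals born during $E_i$. The birth flux is constant on $E_i$, so the number born during $F_i$ is $\xi_ie_i$, and

$$
e_i=1+\varepsilon\tilde u_i(x)+\varepsilon\sum_{i'<i}A_{i'i}\xi_{i'}e_{i'}.
$$

It follows that

$$
\sum_i\big[(1+\xi_i)e_i-\xi_i\big]=N+\varepsilon\sum_i\tilde u_i(x)+\varepsilon P(x,\xi)+O(\varepsilon^2).
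$$

Each newborn contributes $T+O(1)$ to $\iint p$. The control cost on $E_i\times F_i$, divided by $T$, is $-\xi_i+\frac14\iint\beta(2/\varepsilon-\beta)$. Therefore

$$
\varepsilon^2\mathcal J=\Gamma^0_\varepsilon(x)+\varepsilon P(x,\xi)+\frac14\sum_i\iint_{E_i\times F_i}\beta\Big(\frac2\varepsilon-\beta\Big)+O(\varepsilon^2),\tag{4.3}
$$

where $\Gamma_\varepsilon^0$ is independent of $\beta$ and the error is uniform in $x$ and $\beta$. The integrals are nonnegative, and they vanish when $\beta$ takes only its extreme values. Put $\Gamma_\varepsilon=\varepsilon^{-1}\int\Gamma_\varepsilon^0\,dx$.

**Step 3: upper bound.** Given rules $\Phi_j$, take $\beta=\frac2\varepsilon\mathbf 1\{\Phi_j(x)=i\}$ on $E_i\times F_i$ for $i\in\mathcal A_j$. By (3.1), the variable $\xi_i$ of $\beta^Y$ tends to $\mathbf 1\{\Phi_j(Y_{t_j})=i\}$ in $L^2$. Then (4.1) and (4.3) give $\limsup(\varepsilon V_\varepsilon(k)-\Gamma_\varepsilon)\le W(k)$.

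**Step 4: lower bound.** Let $\beta\in\mathcal U$. The variables $\xi_i$ of $\beta^Y$ with $i\in\mathcal A_j$ depend only on the piece $\omega_j$ of the path over $[t_j,t_j+2N\varepsilon]$. Given the path, replace the $\xi_i$ by independent Bernoulli variables with these means. This preserves $\mathbb EP$, because $P$ is affine in each variable. Then apply the repair. We obtain conditionally independent decisions $i_j\in\mathcal A_j$, the law of $i_j$ depending only on $\omega_j$, whose expected cost is at most $\mathbb EP(Y_0,\xi)$.

Let $\omega_j^-$ and $\omega_j^+$ be the first and last points of $\omega_j$. With respect to the product of its marginals, the law of $(Y_0,\omega_1,\dots,\omega_M)$ has density

$$
h_{kt_1}(Y_0,\omega_1^-)\prod_{j<M}h_{k(t_{j+1}-t_j-2N\varepsilon)}(\omega_j^+,\omega_{j+1}^-).
$$

Replace $\omega_j^+$ by $\omega_j^-$ and delete $2N\varepsilon$. By the continuity of $h$ and of the paths, the density changes by $o(1)$ in $L^1$, independently of $\beta$.

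Under the new law, $(Y_0,\omega_1^-,\dots,\omega_M^-)$ is distributed as $(Y_0,Y_{t_1},\dots,Y_{t_M})$. Moreover, each $i_j$ can be realized as a function of $\omega_j^-$ and an independent uniform variable. Conditioning on these uniform variables gives rules as in (4.2). Hence $\mathbb EP(Y_0,\xi)\ge W(k)-o(1)$ uniformly in $\beta$, and (4.3) finishes the proof. ∎

## 5. Optimal Control Problem

We begin with the habitats on which the expected monotonicity holds.

**Theorem 5.1.** *If $\Omega$ is normal homogeneous, then $V$ is nondecreasing for all data.*

*Proof.* Let $k<k'$. Let $R_t$ be Brownian motion on $G$ with generator $(k'-k)\Delta_G$, started at the identity and independent of $Y$. Its increments $R_{t+\delta}R_t^{-1}$ are independent of the past, and $\mathbb E\varphi(R_\delta x)=S((k'-k)\delta)\varphi(x)$ by Lemma 3.3. Isometries commute with $S$. So for the joint past $\mathcal F_t$ of $R$ and $Y$,

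$$
\mathbb E[\varphi(R_{t+\delta}Y_{t+\delta})\mid\mathcal F_t]=\big[S(k'\delta)\varphi\big](R_tY_t).
$$

Thus $R_tY_t$ is the process for the rate $k'$, started at $Y_0$. Given $\beta\in\mathcal U$, the random control $\beta_R(s,t,x)=\beta(s,t,R_tx)$ lies in $\mathcal U$. By (4.1), $V(k)\le\mathbb EJ_k(\beta_R)=J_{k'}(\beta)$. ∎

The converse rests on a test involving the heat kernel alone. Let $\tau>0$ and $A\in C^\infty(\Omega\times\Omega)$, and let $a,b$ be continuous fields of symmetric bilinear forms on $\Omega$. Put $I(t)=\iint Ah_t$. For vector fields $v,w$ define

$$
Q(v,w)=\int a(v,v)+\int b(w,w)+\iint d_xd_yA\big(v(x),w(y)\big)h_\tau(x,y)\,dx\,dy,
$$

$$
\Xi=\int\operatorname{tr}(a+b)-I'(\tau).
$$

If $A$ satisfies the Neumann condition in $x$, then $I'(\tau)=\iint h_\tau\Delta_xA$. We call $(\tau,A,a,b)$ an *obstruction* if $Q\ge0$ on all bounded Borel vector fields and $\Xi<0$.

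**Lemma 5.2.** *If an obstruction exists, there is $\theta_0>0$ with the following property. Whenever $0<k<k'<(1+\theta_0)k$, some problem (4.2) with $M=2$ has $W(k')<W(k)$.*

*Proof.* Choose a smooth $\ell(x,x')\in T_x\Omega$ which vanishes at $x'=x$ and whose derivative in $x'$ there is the identity. In a Euclidean domain take $x'-x$. In general, patch the coordinate differences together by a partition of unity. By Taylor's formula and compactness, there is $\Lambda$ such that

$$
\begin{aligned}
&A(x',y')-A(x',y)-A(x,y')+A(x,y)\\
&\qquad\ge d_xd_yA\big(\ell(x,x'),\ell(y,y')\big)-\Lambda d(x,x')^3-\Lambda d(y,y')^3.
\end{aligned}
$$

Define

$$
\begin{aligned}
U_1(x,x')&=a_x\big(\ell(x,x'),\ell(x,x')\big)+\Lambda d(x,x')^3-\int A(x',y)h_\tau(x,y)\,dy,\\
U_2(y,y')&=b_y\big(\ell(y,y'),\ell(y,y')\big)+\Lambda d(y,y')^3-\int A(x,y')h_\tau(x,y)\,dx.
\end{aligned}
$$

For Borel maps $\Phi_1,\Phi_2:\Omega\to\Omega$, put $v(x)=\ell(x,\Phi_1x)$ and $w(y)=\ell(y,\Phi_2y)$. Then

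$$
\int U_1(x,\Phi_1x)+\int U_2(y,\Phi_2y)+\iint A(\Phi_1x,\Phi_2y)h_\tau\ge Q(v,w)-I(\tau)\ge-I(\tau).\tag{5.1}
$$

Next we expand $\iint U_jh_\delta$ as $\delta\to0$. The Gaussian bound gives $\int d^2h_\delta\,dx'=O(\delta)$ and $\int d^3h_\delta\,dx'=O(\delta^{3/2})$, uniformly in $x$. For interior $x$, cutting off away from $x$ shows that $\delta^{-1}\int a_x(\ell,\ell)h_\delta\,dx'$ tends to $\Delta_{x'}a_x(\ell,\ell)|_{x'=x}=2\operatorname{tr}a_x$. By the semigroup law, the last term of $U_1$ contributes $-I(\tau+\delta)$. Dominated convergence now gives

$$
\iint U_1h_\delta=-I(\tau)+\delta\Big(2\int\operatorname{tr}a-I'(\tau)\Big)+o(\delta),
$$

and likewise for $U_2$ with $b$. Fix $\sigma>0$ so large that $\sigma\Xi+\tau\int\operatorname{tr}b<0$. Then

$$
\begin{aligned}
Z(\theta)&:=\iint U_1h_{\theta\sigma}+\iint U_2h_{\theta(\sigma+\tau)}+I((1+\theta)\tau)\\
&=-I(\tau)+2\theta\Big(\sigma\Xi+\tau\int\operatorname{tr}b\Big)+o(\theta).
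\end{aligned}
$$

Hence there is $\theta_0>0$ such that $Z(\theta)<-I(\tau)$ for $0<\theta<\theta_0$.

Let $k'=(1+\theta)k$ with such a $\theta$, and put $t_1=\sigma/k$ and $t_2=(\sigma+\tau)/k$. Choose a finite subset of $\Omega$ so fine that replacing $x',y'$ by their nearest points in it changes each of $U_1(x,x')$, $U_2(y,y')$ and $A(x',y')$ by at most $\varepsilon$. Let each block index a copy $\{x_i\}$ of this set, and put $A_{ii'}=A(x_i,x_{i'})$.

The semigroup is invertible on the span of the eigenfunctions, which is dense in $C(\Omega)$. So for $i\in\mathcal A_j$ we can choose $u_i$ with

$$
\|S(kt_j)u_i-U_j(\cdot,x_i)\|_\infty\le\varepsilon.
$$

At rate $k$ we have $\mathbb E[u_i(Y_0)\mid Y_{t_j}=x]=S(kt_j)u_i(x)$. Thus (5.1) gives $W(k)\ge-I(\tau)-2\varepsilon$. At rate $k'$ this conditional expectation is $S(\theta kt_j)S(kt_j)u_i(x)$. The nearest-point rules then give $W(k')\le Z(\theta)+5\varepsilon$. It remains to take $\varepsilon$ small. ∎

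To find an obstruction at a boundary, we compare with a half-line. Let $z$ be the distance to $\partial\Omega$. Near the boundary the metric is $dz^2+g_z$, where $g_z$ is a smooth family of metrics on $\partial\Omega$. Let $S_\partial$ be the heat semigroup of $g_0$; it is the identity if $n=1$. The Neumann and Dirichlet kernels of the half-line at time $1$ are

$$
H^\pm(\xi,\eta)=(4\pi)^{-1/2}\big(e^{-(\xi-\eta)^2/4}\pm e^{-(\xi+\eta)^2/4}\big).
$$

They satisfy

$$
\partial_\xi H^+=-\partial_\eta H^-,\qquad H^-/H^+=\tanh(\xi\eta/2).\tag{5.2}
$$

For a function $\varphi$ supported near the boundary, let $\varphi_\xi\in L^2(\partial\Omega)$ be its slice at $z=\sqrt\tau\,\xi$, and put $[\varphi]^2=\int\|\varphi_\xi\|^2d\xi$.

**Lemma 5.3.** *Fix $L>0$ and $\kappa\in C^\infty([0,L]^2)$. As $\tau\to0$, uniformly over $\varphi,\psi\in L^2(\Omega)$ supported in $\{z\le L\sqrt\tau\}$,*

$$
\frac1{\sqrt\tau}\iint\kappa\Big(\frac{z(x)}{\sqrt\tau},\frac{z(y)}{\sqrt\tau}\Big)\varphi(x)\psi(y)h_\tau\,dx\,dy=\iint\kappa H^+\langle\varphi_\xi,S_\partial(\tau)\psi_\eta\rangle\,d\xi\,d\eta+O(\tau^{1/4})[\varphi][\psi].
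$$

*Proof.* Extend $\kappa$ to a function in $C_c^\infty(\mathbb R^2)$. Fourier inversion writes it as an absolutely convergent integral of products of unimodular functions of $\xi$ and of $\eta$. These can be absorbed into $\varphi$ and $\psi$, so we may take $\kappa=1$. By density we may take $\varphi$ real, smooth and zero near $\partial\Omega$.

Let $u$ be the Neumann heat flow of $\varphi$ on the cylinder $\partial\Omega\times[0,\infty)$ with metric $dz^2+g_0$. Integration by parts gives

$$
\tfrac d{dt}\|u\|^2=-2\|\nabla u\|^2,\qquad\tfrac d{dt}\|zu\|^2=-2\|z\nabla u\|^2+2\|u\|^2.
$$

Hence $\int_0^\tau\|\nabla u\|\,dt\le\sqrt\tau\|\varphi\|$ and $\int_0^\tau\|z\nabla u\|^2dt\le(L^2+2)\tau\|\varphi\|^2$.

Let $\zeta(z)$ be a fixed cutoff, supported in the collar and equal to $1$ near $z=0$. The error $e=S(t)\varphi-\zeta u$ satisfies the Neumann condition, $e(0)=0$ and $\|e\|\le\tilde C\|\varphi\|$. Since $g_z-g_0=O(z)$, we have $(\partial_t-\Delta)e=\operatorname{div}F+F_0$. Here $F$ is tangential, $|F|\le\tilde Cz|\nabla u|$ and $|F_0|\le\tilde C(|\nabla u|+|u|)$. Therefore

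$$
\|e(\tau)\|^2\le\int_0^\tau\big(\|F\|^2+2\|F_0\|\|e\|\big)dt\le\tilde C\sqrt\tau\|\varphi\|^2.
$$

Now pair $e(\tau)$ with $\psi$. On the support of $\psi$ the two volume elements differ by a factor $1+O(\sqrt\tau)$. The semigroup of the cylinder is the product of $S_\partial$ and the half-line semigroup, so rescaling $z$ gives the claim. ∎

**Lemma 5.4.** *If $\partial\Omega\ne\emptyset$, an obstruction exists.*

*Proof.* Let $\psi_1,\psi_2$ be smooth probability densities supported in $(100,200)$ and $(0.1,0.2)$ respectively. Put $m_{11}=m_{12}=m_{21}=1$, $m_{22}=-1$, and $\Psi(\xi,\eta)=\sum m_{ij}\psi_i(\xi)\psi_j(\eta)$. Define

$$
\alpha(\xi,\eta)=-\int_\xi^\infty\!\!\int_\eta^\infty\frac\Psi{H^+},\qquad A(x,y)=\sqrt\tau\,\alpha\Big(\frac{z(x)}{\sqrt\tau},\frac{z(y)}{\sqrt\tau}\Big),
$$

$$
a=b=\frac{0.72}{\sqrt\tau}(\psi_1+\psi_2)\Big(\frac z{\sqrt\tau}\Big)dz^2.
$$

The function $\alpha$ vanishes outside $[0,200]^2$ and is independent of $\xi$ near $\xi=0$. So for small $\tau$, $A$ is smooth and satisfies the Neumann condition in $x$.

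We first show that $Q\ge0$. Put $\mathcal E=\int a(v,v)+\int b(w,w)$ and

$$
v_i=\int\psi_i(\xi)\,(dz(v))_\xi\,d\xi,\qquad w_j=S_\partial(\tau)\int\psi_j(\eta)\,(dz(w))_\eta\,d\eta.
$$

Apply Lemma 5.3, with $\kappa=1/H^+$, to $\psi_i(z/\sqrt\tau)\,dz(v)$ and $\psi_j(z/\sqrt\tau)\,dz(w)$. Since $\psi_i^2\le\tilde C\psi_i$, we obtain

$$
Q(v,w)=\mathcal E-\sum m_{ij}\langle v_i,w_j\rangle+O(\tau^{1/4})\mathcal E.
$$

The matrix $(m_{ij})$ has norm $\sqrt2$, and $S_\partial$ is a contraction. With Jensen's inequality, this gives

$$
\sum m_{ij}\langle v_i,w_j\rangle\le\frac1{\sqrt2}\sum_i\big(\|v_i\|^2+\|w_i\|^2\big)\le\frac{1+O(\sqrt\tau)}{0.72\sqrt2}\,\mathcal E.
$$

As $0.72\sqrt2>1$, we have $Q\ge0$ for small $\tau$.

We now compute $\Xi$. Clearly $\int\operatorname{tr}(a+b)\to2.88\,|\partial\Omega|$, where $|\partial\Omega|$ is the number of boundary points if $n=1$. Also $\Delta_xA=\tau^{-1/2}\alpha_{\xi\xi}+\alpha_\xi\Delta z$, and the second term contributes $O(\sqrt\tau)$ to $I'(\tau)$. To the first term we apply Lemma 5.3, with both functions equal to the indicator of $\{z\le200\sqrt\tau\}$. Integrating by parts twice and using (5.2), we get

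$$
\frac{I'(\tau)}{|\partial\Omega|}\to\iint\alpha_{\xi\xi}H^+=\iint\alpha_\xi\,\partial_\eta H^-=-\iint\alpha_{\xi\eta}H^-=\iint\Psi\tanh\frac{\xi\eta}2.
$$

The boundary terms vanish because $\alpha_\xi(0,\eta)=0$ and $H^-(\xi,0)=0$. The last integral is at least $3\tanh5-\tanh0.02>2.97$. Hence $\Xi<0$ for small $\tau$. ∎

**Lemma 5.5.** *If $\partial\Omega=\emptyset$ and $\Omega$ is not normal homogeneous, an obstruction exists.*

*Proof.* We identify vectors and covectors by $g$. Let $\mathcal C$ be the cone of tensor fields $\sum K_i\otimes K_i$ with $K_i$ Killing. In an $L^2$-orthonormal basis of the Killing fields, $\mathcal C$ is a linear image of the positive semidefinite matrices, and $\int\operatorname{tr}$ corresponds to the matrix trace. So $\mathcal C$ is closed in $L^2$. By Lemma 3.3, $g\notin\mathcal C$.

Let $g_*$ be the nearest point of $\mathcal C$ to $g$. Then $g_*-g$ pairs nonnegatively with $\mathcal C$, and $\int\operatorname{tr}(g_*-g)=-\|g_*-g\|^2<0$. Adding a small multiple of $g$, we obtain a smooth field $q$ with

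$$
\int\operatorname{tr}q<0,\qquad\int q(K,K)>0\quad\text{for every Killing field }K\ne0.\tag{5.3}
$$

Put $E=d^2/4$. Let $\chi\ge0$ be smooth, symmetric and positive on the diagonal. We take it supported in a neighbourhood of the diagonal on which $E$ is smooth and Proposition 3.1(ii) applies. On pairs of $L^2$ vector fields consider

$$
D(v,w)=\iint\chi\,\big(d_xE(v(x))+d_yE(w(y))\big)^2dx\,dy.
$$

The operator of this form is the sum of two parts. One is multiplication of each component by the positive definite field $a_0(x)=\int\chi\,d_xE\otimes d_xE\,dy$. The other has a smooth kernel. Hence the null space of $D$ is finite dimensional and consists of smooth pairs, and $D$ is coercive on its orthogonal complement.

For a pair in the null space, $\langle v(x(0)),\dot x(0)\rangle=\langle w(x(t)),\dot x(t)\rangle$ along every short geodesic $x(t)$. Letting $t\to0$ gives $v=w$. Differentiating in $t$ then gives $\langle\nabla_{\dot x}v,\dot x\rangle=0$, so $v$ is Killing. By (5.3), $\int q(v,v)$ is positive definite on the null space. Decomposing $(v,w)$ orthogonally and applying Young's inequality to the cross term, we find $\Lambda_0,c_0>0$ such that

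$$
\int q(v,v)+\Lambda_0D(v,w)\ge c_0(\|v\|^2+\|w\|^2).\tag{5.4}
$$

Now take

$$
a=q+\Lambda_0a_0,\qquad b=\Lambda_0a_0,\qquad A=2\Lambda_0\tau^2(4\pi\tau)^{n/2}\chi\,\Theta^{-1}e^{E/\tau}.
$$

In the second derivatives of $A$, the leading terms are those in which both derivatives fall on the exponential. Proposition 3.1(ii) therefore gives, uniformly as $\tau\to0$,

$$
h_\tau\,d_xd_yA\to2\Lambda_0\chi\,d_xE\otimes d_yE,\qquad h_\tau\Delta_xA\to2\Lambda_0\chi|\nabla_xE|^2.
$$

By the first limit, $Q$ differs from the left side of (5.4) by $o(1)\|v\|\|w\|$. So $Q\ge0$ for small $\tau$. By the second, $I'(\tau)\to2\Lambda_0\int\operatorname{tr}a_0$, and thus $\Xi\to\int\operatorname{tr}q<0$. ∎

We can now state the main result.

**Theorem 5.6.** *Let $\Omega$ satisfy (A1). The optimal cost $V$ is nondecreasing for all data satisfying (A2)–(A4) if and only if $\Omega$ is normal homogeneous. On every other habitat, in particular on every smooth bounded domain of $\mathbb R^n$, the following hold.*

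*(a) There is $\theta_0=\theta_0(\Omega)>0$ such that, whenever $0<k<k'<(1+\theta_0)k$, some data give $V(k')<V(k)$.*

*(b) For every integer $N_0\ge1$ there are data and $N_0$ disjoint compact intervals in $(0,\infty)$, each containing a point at which $V$ is smaller than at both endpoints.*

*In (a) and (b) one can take $\gamma=1$, $\mu=f=C=0$, $r=\frac12$, a smooth $p_0>0$, and smooth bounds $0<\phi_l(s,t)<\phi_m(s,t)$.*

*Proof.* Sufficiency is Theorem 5.1. If $\Omega$ is not normal homogeneous, Lemma 5.4 or Lemma 5.5 supplies an obstruction. Lemma 5.2 and Theorem 4.4 then give (a), and hence necessity.

For (b), take a problem (4.2) with $W(1+\theta)<W(1)$ for some $\theta>0$. As $k\to\infty$, the joint density of $Y_0,Y_{t_1},Y_{t_2}$ tends to $1$ uniformly. So $W(k)$ tends to the value $W_\infty$ of the best constant rules, and $W(1)\le W_\infty$. As $k\to0$, $W(k)$ tends to the integral $W_0$ of the pointwise minimum of the cost. Indeed, $W_0$ is a lower bound, and by (3.1) the pointwise minimizing rules attain it in the limit.

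For large $\lambda$, combine $N_0$ copies of this problem with no interaction between copies, the $i$-th copy using the times $\lambda^{-i}t_1$ and $\lambda^{-i}t_2$. This is a problem (4.2) with value $\sum_iW(\lambda^{-i}k)$. Evaluate it at $k=\lambda^i$, $(1+\theta)\lambda^i$ and $\lambda^{i+1/2}$. As $\lambda\to\infty$, the three values tend to $(i-1)W_\infty+(N_0-i)W_0$ plus $W(1)$, $W(1+\theta)$ and $W_\infty$ respectively. The middle one is strictly the smallest. Fixing $\lambda$ large and applying Theorem 4.4 proves (b).

Finally, mollify $p_0,\phi_l,\phi_m$ and add small positive constants, so that $p_0>0$ and $0<\phi_l<\phi_m$. These changes are uniformly bounded and small in $L^1$. Truncating a control from one pair of bounds to the other changes it pointwise by at most the sum of the changes in the two bounds. By Lemma 4.1 and (4.1), $V$ changes by an arbitrarily small amount. The finitely many strict inequalities therefore persist. ∎

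**Remark 5.7.** Reflect a counterexample on an interval to obtain even data on a circle. With costs measured per unit length,

$$
V_{\rm circle}(k)\le V_{\rm circle}(k')\le V_{\rm interval}(k')<V_{\rm interval}(k).
$$

The last quantity is the infimum over even controls on the circle. So a symmetric infestation can require an asymmetric policy.

**Remark 5.8.** Our results do not decide whether (a) holds for every ratio $k'/k>1$, or whether monotonicity can fail when all coefficients and bounds are independent of time.
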